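# What Synergy Is Worth When Teams Are Formed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team has synergy when its value departs from an additive norm. We ask how much of this synergy can be collected when $mk$ players must be split into $m$ teams of size $k$. We prove that, in every real-valued game, the best split beats a random one by at least $(1-o(1))m$ times the mean absolute distance of the game from the additive games. The error term depends only on $m$ and vanishes as $m\to\infty$. Neither the team size nor the values need be bounded, and the constant $1$ is optimal. More generally, for $L\ge2$, a quantile version of synergy equals the largest gain per team of a lottery that makes no team more than $L$ times as likely as chance, up to a factor $1-O((L\log^3m/m)^{1/4})$. The resulting range $L=o(m/\log^3 m)$ is optimal up to the logarithmic factor. We deduce a Birkhoff–von Neumann theorem for fractional perfect matchings whose weights are suitably bounded above and below, and we find almost perfect matchings in dense regular $k$-uniform hypergraphs on $mk$ vertices. Both results hold for large $m$, uniformly in $k$.

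## 1 Introduction

In everyday speech, a group has *synergy* when it does better, or worse, than its members would lead us to expect. Rahwan, Michalak and Wooldridge [17] made this precise for cooperative games. They subtract from the value of each coalition an additive *norm*, built from average Shapley values, and they characterize the result by axioms. The usual reason for wanting such a measure is that somebody has to choose the groups. That person faces a further question: *what is synergy worth?*

Consider a teacher who must divide a class into $m$ teams of $k$ students, and who cares about the total of the grades.

- In one class, the grade of a team is the sum of its members' abilities. Grades may differ greatly between teams, yet every division gives the same total. There is no synergy, and nothing to gain.
- In another class, students work in pairs, and a pair does well exactly when its members are friends. The friends come in disjoint circles of three. Every student has the same opportunities for positive synergy, but a third of the students must go without.

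So the presence of synergy does not guarantee that it can be collected. Good teams compete for members, and the competition grows with their size: once $k$ is much larger than $m$, two randomly chosen teams almost always overlap. This leads to our main question.

> *Is there a way of measuring deviation from an additive norm such that nearly all of the measured synergy can be collected by one division of the class, whatever the game and however large the teams?*

We show that there is, provided that the number of teams is large. Choose the norm so that each player has positive synergy in half of his or her teams. The mean absolute synergy $\sigma_2(v)$ is then the $L_1$ distance from the game $v$ to the additive games, and we prove that

$$
\text{best total}-\text{average total}\ \ge\ \Big(1-C\big(\tfrac{\log^3m}{m}\big)^{1/4}\Big)\,m\,\sigma_2(v)
$$

for an absolute constant $C$. Theorem 3.2 gives the corresponding bound when "half" is replaced by a fraction $1/L$. Section 4 turns this into a two-sided characterization in terms of lotteries. It also shows that the additivity axiom of [17] rules out any such guarantee that is uniform in $k$. Section 5 gives consequences for stable payoffs and hypergraph matchings, together with examples showing sharpness.

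The closest earlier results come from the nibble method. The theorems of Frankl and Rödl [6], Pippenger and Spencer [15] and Kahn [11] round fractional matchings with small codegrees to almost perfect matchings. For fixed $k$ and bounded games they give our inequality up to an additive error $o(m)$. The extension by Alon, Bollobás, Kim and Vu [1] lets $k$ grow, but in our setting only logarithmically in $m$. Keevash, Lifshitz, Long and Minzer [14] find disjoint edges of arbitrary size in sufficiently large families, covering a small constant fraction of the vertices. In game theory, the approximate cores of Kaneko and Wooders [13] rely on a bounded size for the productive coalitions. We know of no earlier asymptotically exact result that allows arbitrary $k$. Distance from additivity has also been studied through local tests, in the uniform norm [12, 8] and in Hamming distance [4], but those results do not bound the gain from partitioning.

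Our proof estimates the optimum through the marginal contributions of a team to the superadditive cover of the game. That device is familiar from the theory of large games [18], and is close in spirit to the average impact of [17]. The new step is Lemma 3.4: an average marginal contribution hardly changes when the teams are reweighted by bounded factors, as long as every player keeps the same total weight.

## 2 Preliminaries

Fix integers $m\ge2$ and $k\ge1$. Let $n=mk$ and $N=\{1,\dots,n\}$. A *team* is a $k$-element subset of $N$, and a *game* is a real function $v$ on the teams. The values of other coalitions will play no part.

Unless stated otherwise, expectations, norms $\|\cdot\|_p$ and inner products refer to a uniformly random team $T$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and $|y|$ for the Euclidean length of a vector. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line.

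**Definition 1 (Additive Game).** A game $\theta$ is *additive* if $\theta(T)=\sum_{i\in T}\theta_i$ for some real numbers $\theta_i$.

All teams have the same size, so constant games are additive.

**Definition 2 (Cover and Gain).** If $k$ divides $|U|$, let $v^*(U)$ be the largest total value of a partition of $U$ into teams, with $v^*(\emptyset)=0$. The *gain* of $v$ is
$$\operatorname{gain}(v)=v^*(N)/m-\mathbb Ev .$$

The gain is the advantage per team of the best partition over a uniformly random one. It is nonnegative, and it does not change when an additive game is added to $v$. The function $v^*$ is superadditive on disjoint sets.

**Definition 3 (Profile).** A *profile* is a nonnegative function $h$ on the teams such that $\mathbb E[h(T)\mid i\in T]=1$ for every player $i$. It is *$L$-bounded* if $h\le L$.

Up to scaling, profiles are the fractional perfect matchings. Every profile satisfies $\mathbb E[h\theta]=\mathbb E\theta$ for additive $\theta$, and in particular $\mathbb Eh=1$.

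We use three standard facts. Write $x_a(A)=\mathbf 1[a\in A]$.

- **F1** (see [5]). The space of games is an orthogonal sum $V_0\oplus\dots\oplus V_k$, where $V_\ell$ is spanned by the products $\prod_{i=1}^{\ell}(x_{a_i}-x_{b_i})$ over $2\ell$ distinct players. Each $V_\ell$ is invariant under permutations of the players, and $V_0\oplus V_1$ is the space of additive games.

- **F2.** Let $R$ be a uniformly random subset of prescribed size of a finite set $X$. For $y\in\mathbb R^X$ and $p\ge2$,
$$\Big\|\sum_{b\in R}y_b-\mathbb E\sum_{b\in R}y_b\Big\|_p\le C\sqrt p\,|y|.$$
This is Hoeffding's bound [9], applied separately to the positive and negative weights. It applies because the indicators of $R$ are negatively associated [10].

- **F3.** Let $z_1,\dots,z_n$ be Euclidean vectors with sum zero. For $p\ge2$,
$$\Big\|\,\Big|\sum_{a\in T}z_a\Big|\,\Big\|_p\le Cp\Big(\Big(\frac1m\sum_a|z_a|^2\Big)^{1/2}+\max_a|z_a|\Big).$$
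For sampling with replacement this follows from Pinelis's Rosenthal inequality [16]. Sampling without replacement does not increase the expectation of a convex function of the sum [9, 7].

## 3 A Measure of Attainable Synergy

A *measure of synergy* assigns to each game $v$ a function $\psi_v$ on the teams. Fix a real number $L\ge2$ and consider two properties.

- $Q_1$ (**Additive Norm**): for every $v$, the game $v-\psi_v$ is additive.
- $Q_2$ (**Even Spread**): for every $v$, there is an $L$-bounded profile $h$ such that $h=L$ wherever $\psi_v>0$, and $h=0$ wherever $\psi_v<0$.

Property $Q_1$ is the Dummy-Synergy axiom of [17]. Property $Q_2$ says that every player has positive synergy in a fraction $1/L$ of his or her teams, where teams of zero synergy may be counted in part. It addresses a concern raised in [17]: if a student drags down every group, then the effect belongs in that student's norm and should not be charged to the groups.

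**Definition 4 (Quantile Synergy).** A *quantile synergy* of level $L$ is a measure satisfying $Q_1$ and $Q_2$. Its *magnitude* in the game $v$ is
$$\sigma_L(v)=(L-1)\,\mathbb E(\psi_v)_++\mathbb E(\psi_v)_- .$$

In statistical terms, $\psi_v$ is the residual of a quantile regression. The next statement is the usual linear programming duality for such regressions.

**Proposition 3.1.** *Quantile synergies exist, and all of them have the same magnitude:*
$$
\sigma_L(v)=\max_h\ \mathbb E[(h-1)v]=\min_\theta\ \big\{(L-1)\mathbb E(v-\theta)_++\mathbb E(v-\theta)_-\big\}.\tag{1}
$$
*Here $h$ ranges over $L$-bounded profiles and $\theta$ over additive games. In particular, $\sigma_2(v)=\min_\theta\mathbb E|v-\theta|$.*

**Proof.** For all such $h$ and $\theta$,
$$\mathbb E[(h-1)v]=\mathbb E[(h-1)(v-\theta)]\le(L-1)\mathbb E(v-\theta)_++\mathbb E(v-\theta)_- .$$
Equality holds exactly when $h=L$ on $\{v>\theta\}$ and $h=0$ on $\{v<\theta\}$. The two optimization problems in (1) are feasible dual linear programs, so equality holds for some pair. $\square$

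Throughout the rest of the paper we write
$$\delta=\Big(\frac{L\log^3m}{m}\Big)^{1/4}.$$

**Theorem 3.2.** *There is an absolute constant $C_0$ such that, for all $m\ge2$, $k\ge1$, $L\ge2$ and every game $v$,*
$$\operatorname{gain}(v)\ \ge\ (1-C_0\delta)\,\sigma_L(v).$$

**Proof.** We begin with two lemmas about random disjoint sets. Both use the following identity.

Let $(A,B)$ be a uniformly random pair of disjoint sets of prescribed sizes, and let $\chi$ be one of the products of degree $\ell$ in F1. With $(x)_\ell$ denoting the falling factorial,
$$
\mathbb E[\chi(A)\mid B]=(-1)^\ell\frac{(|A|)_\ell}{(n-|B|)_\ell}\,\chi(B).\tag{2}
$$
Indeed, both sides vanish unless $B$ contains exactly one player from each pair $\{a_i,b_i\}$. In that case $\chi(A)$ equals $(-1)^\ell\chi(B)$ if $A$ contains the other $\ell$ players, and is zero otherwise.

Let $Kf(T)$ be the mean of $f$ over the teams disjoint from $T$.

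**Lemma 3.3.** *For nonnegative games $f$ and $g$,*
$$\langle f,Kg\rangle\le\frac12(\mathbb Ef+\mathbb Eg)^2+\frac4{m^2}\big(\|f\|_2^2+\|g\|_2^2\big).$$

*Proof.* The operator $K$ is self-adjoint and preserves nonnegativity, so $2\langle f,Kg\rangle\le\langle f+g,K(f+g)\rangle$. By (2), it acts on $V_\ell$ as multiplication by $(-1)^\ell(k)_\ell/(n-k)_\ell$. For $\ell\ge1$ this number is at most $(m-1)^{-2}\le4/m^2$. The lemma follows from $\|f+g\|_2^2\le2\|f\|_2^2+2\|g\|_2^2$. $\square$

A *random $j$-split* is a uniformly random partition $(T,R,S)$ of $N$ with $|T|=k$, $|R|=jk$ and $|S|=j'k$, where $j'=m-1-j$.

**Lemma 3.4.** *Let $k\ge2$, let $h$ be an $L$-bounded profile, and let $(T,R,S)$ be a random $j$-split with $1\le j\le j'$. Let $F$ be any real function on subsets of $N$, and put*
$$D=F(R\cup T)-F(R),\qquad M=\|F(R\cup T)\|_2+\|F(R)\|_2 .$$
*Then, for $p\ge2$ and $p'=p/(p-1)$,*
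$$
\big|\mathbb E[(h(T)-1)D]\big|\le C\sqrt L\left(\frac{M}{j^{3/2}}+\frac{\|D\|_2}{j}+\frac{p^{3/2}\sqrt m\,\|D\|_{p'}}{j}\right).
$$

*Proof.* Since $h$ is a profile, $h-1$ is orthogonal to the additive games. Write $h-1=Q+H$ with $Q\in V_2$ and $H\in\bigoplus_{\ell\ge3}V_\ell$. Both parts have norm at most $\|h\|_2\le\sqrt L$.

*The part of degree at least three.* Let $B$ be either $R$ or $S$. Applying (2) twice shows that the operator $f\mapsto\mathbb E[\,\mathbb E[f(T)\mid B]\mid T]$ acts on $V_\ell$ as multiplication by
$$\frac{(k)_\ell}{(n-|B|)_\ell}\cdot\frac{(|B|)_\ell}{(n-k)_\ell}\le\Big(\frac{k}{n-|B|}\Big)^\ell\le j^{-\ell}.$$
Hence $\|\mathbb E[H(T)\mid B]\|_2\le\sqrt L\,j^{-3/2}$. Now $F(R\cup T)$ is a function of $S$, and $F(R)$ is a function of $R$. Therefore
$$|\mathbb E[H(T)D]|\le\sqrt L\,Mj^{-3/2}.\tag{3}$$

*The coefficients of the quadratic part.* For a matrix $q$, write $q(A,B)=\sum_{a\in A,b\in B}q_{ab}$ and $\|q\|^2=\sum_{a,b}q_{ab}^2$. By F1, we have $Q(T)=q(T,T)$ for a symmetric matrix $q$ with zero diagonal and zero row sums.

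For any such matrix and a uniformly random set $A$ of prescribed size,
$$\mathbb E\,q(A,A)^2=2\|q\|^2\,\Pr[\,1,2\in A;\ 3,4\notin A\,].\tag{4}$$
To see this, expand the square. The products $q_{ab}q_{cd}$ involving two, three and four distinct players sum to $2\|q\|^2$, $-4\|q\|^2$ and $2\|q\|^2$ respectively, and (4) follows by inclusion–exclusion.

For $A=T$ the probability in (4) is
$$\frac{k(k-1)}{n(n-1)}\cdot\frac{(n-k)(n-k-1)}{(n-2)(n-3)}\ge\frac1{2m^2}\cdot\frac14 .$$
Consequently
$$\|q\|^2\le4m^2\|Q\|_2^2\le4m^2L.\tag{5}$$

We also need to bound each row $q_a$. Let $q_b$ be a shortest row, so that $|q_b|^2\le\|q\|^2/n\le2mL$. Let $h'$ and $q'$ be obtained from $h$ and $q$ by interchanging players $a$ and $b$. The difference $h-h'$ vanishes unless $T$ meets $\{a,b\}$, and $(h-h')^2\le L(h+h')$. As $h$ and $h'$ are profiles, this gives $\|h-h'\|_2^2\le4L/m$.

The component of $h-h'$ in $V_2$ has matrix $q-q'$. The first inequality of (5), applied to this matrix, gives $\|q-q'\|^2\le16mL$. Row $a$ of $q'$ has length $|q_b|$, so
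$$|q_a|\le6\sqrt{mL}\qquad\text{for every }a.\tag{6}$$

*Cancelling the quadratic part.* Put $r=jk$ and $r'=j'k$, and define
$$\gamma=\frac{k-1}{r}\,q(T,R)+\frac{k-1}{r'}\,q(T,S)-\frac{k(k-1)}{rr'}\,q(R,S).$$
We claim that $Q(T)-\gamma$ has mean zero given $S$. Let $U=N\setminus S$. Given $S$, the means of $q(T,T)$ and $q(T,R)$ are
$$\frac{k(k-1)}{|U|(|U|-1)}\,q(U,U)\qquad\text{and}\qquad\frac{kr}{|U|(|U|-1)}\,q(U,U).$$
Thus $Q(T)$ and the first term of $\gamma$ have the same conditional mean. The conditional means of $q(T,S)$ and $q(R,S)$ are $\frac k{|U|}q(U,S)$ and $\frac r{|U|}q(U,S)$, so the other two terms cancel. This proves the claim.

The definition of $\gamma$ is symmetric in $R$ and $S$, so $Q(T)-\gamma$ also has mean zero given $R$. It follows that
$$\mathbb E[Q(T)D]=\mathbb E[\gamma D].\tag{7}$$

*The size of $\gamma$.* Zero row sums give $q(T,R)+q(T,S)=-Q(T)$. Put
$$\xi=q(T,R)-\mathbb E[q(T,R)\mid T]=q(T,R)+\frac r{n-k}Q(T).$$
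Then $\gamma=\gamma_1-\gamma_2$, where
$$\gamma_1=(k-1)\Big(\frac1r-\frac1{r'}\Big)\xi,\qquad\gamma_2=\frac{2(k-1)}{n-k}Q(T)+\frac{k(k-1)}{rr'}q(R,S).$$

Zero row sums also give $2q(R,S)=q(T,T)-q(R,R)-q(S,S)$. By (4) and (5), $\|q(R,S)\|_2\le Cm\sqrt L$. Since $j'\ge(m-1)/2$,
$$\|\gamma_2\|_2\le\frac{2\sqrt L}{m-1}+\frac{Cm\sqrt L}{jj'}\le\frac{C\sqrt L}{j}.\tag{8}$$

Finally, let $y=\sum_{a\in T}q_a$, so that $q(T,R)=\sum_{b\in R}y_b$. Applying F2 conditionally on $T$ gives $\|\xi\|_p\le C\sqrt p\,\big\||y|\big\|_p$. The rows of $q$ sum to the zero vector, so F3, (5) and (6) give $\big\||y|\big\|_p\le Cp\sqrt{mL}$. As $|\gamma_1|\le|\xi|/j$, we obtain
$$\|\gamma_1\|_p\le Cp^{3/2}\sqrt{mL}/j.\tag{9}$$
The lemma follows from (3), (7), (8), (9) and Hölder's inequality. $\square$

We return to the theorem. Since the gain is nonnegative, we may assume that $\sigma_L(v)>0$, which forces $k\ge2$. By taking $C_0$ large, we may also assume that $\delta$ is below a small absolute constant. Then $m$ is large, $L\le\delta^4m\le m/16$, and $\delta\ge m^{-1/4}$.

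Replace $v$ by $\psi_v/\sigma_L(v)$, and let $h$ be the profile supplied by $Q_2$. Put
$$\lambda=L\,\mathbb Ev_+,\qquad w=v_-,\qquad w_s=\min(w,s),\qquad t=m/\delta\ \ge4m .$$
Now $(L-1)\mathbb Ev_++\mathbb Ew=1$. Hence $0\le\lambda\le2$, $\mathbb Ew\le1$ and $\lambda-\mathbb Ev=1$. It is therefore enough to prove
$$v^*(N)\ge m\lambda-C\delta m.\tag{10}$$
We may assume $v^*(N)\le2m$. We also have $v^*(N)\ge m\,\mathbb Ev\ge-m$.

We will use the following observation twice. If $|U|=jk$ and $v^*(U)\le-s<0$, then the values of $w$ sum to at least $s$ over every partition of $U$ into teams. The same is then true of $w_s$. Averaging over the partitions gives
$$v^*(U)\le-s\quad\Longrightarrow\quad j\,\mathbb E[w_s(T)\mid T\subseteq U]\ge s.\tag{11}$$

**Step 1: Very large positive synergies are negligible.** We show that
$$L\,\mathbb E(v-t)_+\le C\delta.\tag{12}$$
Let $s\ge t$ and $\rho(s)=L\Pr[v>s]$. If $v(T)>s$, then $v^*(N\setminus T)\le2m-s\le-s/2$. By (11),
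$$Kw_s(T)\ge Kw_{s/2}(T)\ge \frac{s}{2m}.$$
Apply Lemma 3.3 to $f=L\,\mathbf 1[v>s]$ and $g=w_s/s$. Here $\mathbb Ef\le2/s$, $\mathbb Eg\le1/s$ and $\|f\|_2^2=L\rho(s)$, so
$$\frac{\rho(s)}{2m}\le\frac9{2s^2}+\frac4{m^2}\Big(L\rho(s)+\frac{\mathbb Ew_s^2}{s^2}\Big).$$
Since $L\le m/16$, this rearranges to
$$\rho(s)\le\frac{18m}{s^2}+\frac{16\,\mathbb Ew_s^2}{ms^2}.$$
Integrate over $s\ge t$, using $\int_0^\infty\min(x,s)^2s^{-2}\,ds=2x$. The result is $L\,\mathbb E(v-t)_+\le18\delta+32/m$, which proves (12).

**Step 2: A team drawn from $h$ has a large marginal contribution.** Let $F(U)$ be the point of $[-3t,3t]$ nearest to $v^*(U)$. For a random $j$-split put $D=F(R\cup T)-F(R)$. We have $v^*(R\cup T)\ge v^*(R)+v(T)$, and truncation is monotone and 1-Lipschitz. Hence
$$D\ge-w(T).\tag{13}$$
We show that
$$\mathbb E[h(T)D]\ge\lambda-C\delta.\tag{14}$$

Put $u=\min(v_+,t)$. Call the split *bad* if $v^*(R)\le-t$ or $v^*(S)\le-t$. If $v(T)\ge0$ and the split is not bad, then
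$$-t<v^*(R)\le v^*(N)-v(T)-v^*(S)\le2t .$$
Both $v^*(R)$ and $v^*(R)+u(T)$ then lie in $[-3t,3t]$, and so $D\ge u(T)$. If $v(T)\ge0$ and the split is bad, we still have $D\ge0$ by (13). Since $h=0$ on $\{v<0\}$ and $h=L$ on $\{v>0\}$,
$$\mathbb E[h(T)D]\ge L\,\mathbb Eu-\mathbb E\big[Lu(T)\mathbf 1_{\mathrm{bad}}\big].$$
The first term is at least $\lambda-C\delta$, by (12).

Given $T$, a random team inside $R$ or inside $S$ is uniform among the teams disjoint from $T$. So (11) gives
$$\Pr[\text{bad}\mid T]\le\frac{(j+j')\,Kw_t(T)}{t}\le\delta\,Kw_t(T).$$
We have $\mathbb E[Lu]\le2$, $\mathbb Ew_t\le1$, $\|Lu\|_2^2\le2Lt$ and $\|w_t\|_2^2\le t$. By Lemma 3.3,
$$\mathbb E\big[Lu(T)\mathbf 1_{\mathrm{bad}}\big]\le\delta\,\langle Lu,Kw_t\rangle\le\frac92\delta+\frac{12L}m\le C\delta .$$
This proves (14).

**Step 3: So does a uniformly drawn team.** Let $U_j$ be a uniformly random set of $jk$ players, and put
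$$d_j=\mathbb EF(U_{j+1})-\mathbb EF(U_j).$$
This is the mean of $D$ for a random $j$-split. We show that
$$d_j\ge\lambda-C\delta-C(\delta m/j)^{3/2}\qquad\text{for }1\le j\le(m-1)/2.\tag{15}$$
We may assume $d_j\le2$. Then (13) gives $\|D\|_1=d_j+2\,\mathbb ED_-\le4$. Also $|D|\le6t\le m^2$. With $p=\log m$, it follows that
$$\|D\|_2\le C\sqrt{m/\delta},\qquad\|D\|_{p'}\le\|D\|_1^{1/p'}\|D\|_\infty^{1/p}\le C.$$

Next we bound the quantity $M$ of Lemma 3.4. For every $i$, comparison with a random partition gives $\mathbb E\,v^*(U_i)_-\le i$. Superadditivity gives $v^*(U_i)_+\le2m+v^*(N\setminus U_i)_-$. Thus $\mathbb E|v^*(U_i)|\le3m$ and $\mathbb EF(U_i)^2\le9tm$, so $M\le6m/\sqrt\delta$.

Since $\sqrt L\le p^{3/2}\sqrt L=\delta^2\sqrt m$, Lemma 3.4 yields
$$\big|\mathbb E[h(T)D]-d_j\big|\le C\Big(\delta^{3/2}\Big(\frac mj\Big)^{3/2}+\delta^{3/2}\frac mj+\delta^2\frac mj\Big)\le C\Big(\frac{\delta m}j\Big)^{3/2}.$$
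Together with (14), this proves (15).

**Step 4: Adding the marginal contributions.** For $j\le\delta m$ we use $d_j\ge-1\ge\lambda-3$, which follows from (13). For larger $j$ we use (15). Since $\delta m\ge1$, we have $\sum_{j>\delta m}(\delta m/j)^{3/2}\le3\delta m$. Summing from $F(\emptyset)=0$ gives
$$\mathbb EF(U_i)\ge i\lambda-C\delta m\qquad\text{for }i\le\lceil m/2\rceil .$$
Hence, for $U=U_{\lfloor m/2\rfloor}$,
$$\mathbb E\big[F(U)+F(N\setminus U)\big]\ge m\lambda-C\delta m.\tag{16}$$

If $v^*(U)$ and $v^*(N\setminus U)$ are both at least $-3t$, then $F\le v^*$ on both sets, and $F(U)+F(N\setminus U)\le v^*(N)$. Otherwise one of the two terms equals $-3t$, and their sum is at most $0\le v^*(N)+m$. By Markov's inequality, the second case has probability at most $m/(3t)\le\delta$. The left side of (16) is therefore at most $v^*(N)+\delta m$. This proves (10), and with it Theorem 3.2. $\square$

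## 4 An Alternative Characterization

Theorem 3.2 is one-sided, since a teacher who can use exceedingly rare teams may gain far more than $\sigma_L(v)$. The bound becomes two-sided when the teacher's departure from chance is limited.

A *lottery* is a random partition of $N$ into teams. The uniform lottery forms each team with probability $m/\binom nk$. If a lottery forms the team $T$ with probability $h(T)\,m/\binom nk$, we call $h$ *the profile of the lottery*. It is a profile in the sense of Definition 3, because every player is in exactly one team. The expected gain per team of the lottery is $\mathbb E[(h-1)v]$.

For bipartite matchings, the Birkhoff–von Neumann theorem [3] says that every fractional solution comes from a lottery. For teams this fails already when $k=2$, as the circles of friends show. Part (a) below restores the conclusion exactly, for every $k$, when the weights are bounded above and below.

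**Theorem 4.1.** *Let $m\ge2$, $k\ge1$ and $L\ge2$.*

*(a) Every profile $h$ with $4C_0\delta\le h\le L$ is the profile of a lottery.*

*(b) Suppose $C_0\delta\le1$. In every game $v$, the largest expected gain per team of a lottery with $L$-bounded profile lies between $(1-C_0\delta)\sigma_L(v)$ and $\sigma_L(v)$. For any quantile synergy of level $L$, the lower bound is attained by such a lottery in which the expected fraction of teams with negative synergy is at most $C_0\delta$.*

**Proof.** The profiles of lotteries form a polytope, on which the maximum of $\mathbb E[hv]$ is $v^*(N)/m$. Let $h_0$ be an $L$-bounded profile and let $C_0\delta\le\varepsilon\le1$. By (1) and Theorem 3.2, every game $v$ satisfies
$$\mathbb E\big[(\varepsilon+(1-\varepsilon)h_0)\,v\big]\le\mathbb Ev+(1-\varepsilon)\sigma_L(v)\le v^*(N)/m .$$
The separation theorem now shows that
$$\varepsilon+(1-\varepsilon)h_0\ \text{ is the profile of a lottery.}\tag{17}$$

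For (a), take $\varepsilon=2C_0\delta$. Since $\mathbb Eh=1$, the hypothesis gives $\varepsilon\le1/2$. Thus $h_0=(h-\varepsilon)/(1-\varepsilon)$ is a $2L$-bounded profile. Doubling $L$ multiplies $\delta$ by less than two, so (17) applies with $2L$ in place of $L$.

For (b), the upper bound is (1). For the lower bound, apply (17) with $\varepsilon=C_0\delta$ and with the profile $h_0$ supplied by $Q_2$. The resulting profile is $L$-bounded, has expected gain $(1-\varepsilon)\sigma_L(v)$, and equals $\varepsilon$ on the teams of negative synergy. $\square$

The synergy value of [17] satisfies $Q_1$ together with the Additive-Synergy axiom $\psi_{v+v'}=\psi_v+\psi_{v'}$. So does the least-squares residual. The next result explains why we gave up that axiom.

**Theorem 4.2.** *Fix $m\ge2$ and $c>0$. For all sufficiently large $k$, no measure satisfying $Q_1$ and Additive-Synergy has $\operatorname{gain}(v)\ge c\,\mathbb E|\psi_v|$ for every game $v$.*

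**Proof.** Suppose that $\psi$ is such a measure. The map $v\mapsto\psi_v$ respects sums and is bounded near zero, so it is linear. It vanishes on additive games, whose gain is zero. Hence $Pv=v-\psi_v$ is a projection onto the additive games. Write $Pv(T)=\mathbb E_{T'}[A(T,T')v(T')]$.

Fix a team $T'$, and let $v$ equal $-\binom nk$ at $T'$ and zero elsewhere. Then $\mathbb E|v|=1$, $\operatorname{gain}(v)\le1$ and $Pv=-A(\cdot,T')$. It follows that $\mathbb E|A(T,T')|\le1+1/c$ for independent uniform teams $T$ and $T'$.

Averaging $P$ over all relabellings of the players preserves this bound and gives another projection onto the additive games. Its kernel depends only on $|T\cap T'|$ and is therefore symmetric. So it is the orthogonal projection, whose kernel is
$$1+(n-1)\,\frac{|T\cap T'|-k/m}{k-k/m}.$$
The mean absolute value of this kernel is at least $m\,\mathbb E\big||T\cap T'|-k/m\big|-1$. By the central limit theorem for the hypergeometric distribution, this tends to infinity with $k$, which is a contradiction. $\square$

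## 5 A Different Interpretation

The norm $\theta=v-\psi_v$ can also be read as a list of wages. A team with positive synergy is then a team that could do better on its own. The next result says that these wages are almost affordable and seldom blocked. This is a probabilistic form of core stability, in the spirit of Balcan, Procaccia and Zick [2].

**Theorem 5.1.** *Suppose $C_0\delta\le1/2$, and let $\theta$ be the norm of a quantile synergy of level $L$ in the game $v$. For each player, at most a fraction $1/L$ of the teams containing that player have $v(T)>\theta(T)$. Moreover,*
$$\sum_{i\in N}\theta_i\le v^*(N)+2C_0\delta\,m\operatorname{gain}(v),\qquad\mathbb E(v-\theta)_+\le\frac{2\operatorname{gain}(v)}{L-1}.$$

**Proof.** The first assertion follows from $Q_2$. By Theorem 3.2,
$$\sigma_L(v)\le(1+2C_0\delta)\operatorname{gain}(v)\le2\operatorname{gain}(v).$$
It remains to note that $\frac1m\sum_i\theta_i=\mathbb Ev-\mathbb E\psi_v\le\mathbb Ev+\sigma_L(v)$ and that $(L-1)\mathbb E(\psi_v)_+\le\sigma_L(v)$. $\square$

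If teams can only pass or fail, a game is a $k$-uniform hypergraph. Such a hypergraph is *regular* if all vertices have the same degree, and its *density* is the fraction of teams that are edges.

**Theorem 5.2.** *For all $k\ge1$ and $m\ge2$, every regular $k$-uniform hypergraph on $mk$ vertices with density $\alpha>0$ has a matching with at least*
$$\Big(1-C\Big(\frac{\log^3m}{\alpha m}\Big)^{1/4}\Big)m$$
*edges, where $C$ is an absolute constant.*

**Proof.** Let $h_0$ be the indicator of the edges divided by $\alpha$. By regularity, $h_0$ is an $L$-bounded profile for $L=2/\alpha$. We may assume $C_0\delta\le1$. The lottery given by (17), with $\varepsilon=C_0\delta$, forms at least $(1-\varepsilon)m$ edges in expectation. $\square$

Thus a density much larger than $\log^3m/m$ suffices for an almost perfect matching, whatever the edge size. Our last result shows that a density of order $1/m$ does not. It also shows that the leading constant in Theorem 3.2 cannot be increased.

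**Theorem 5.3.** *Let $k\ge2$, and let $m$ be divisible by $3$.*

*(a) There is a regular $k$-uniform hypergraph on $mk$ vertices with density at least $1/(8m)$ and no matching of more than $2m/3$ edges. Its indicator $v$ satisfies $\operatorname{gain}(v)\le\frac23\sigma_{8m}(v)$, with $\sigma_{8m}(v)>0$.*

*(b) There is a game $v'$ such that $\operatorname{gain}(v')\le\sigma_L(v')$ and $\sigma_L(v')>0$ for every $L\ge2$.*

**Proof.** Choose a set $X$ of $2m$ players and split it into $2m/3$ triples. Let a team be an edge if it has exactly two members in $X$ and these lie in the same triple. A uniformly random edge contains each player with probability $1/m$, so the hypergraph is regular. A matching uses each triple at most once.

The variable $|T\cap X|$ is hypergeometric, with mean $2$ and mode $\lfloor(k+1)(2m+1)/(mk+2)\rfloor=2$. By Markov's inequality it lies in $\{0,1,2,3\}$ with probability at least $1/2$. So it equals $2$ with probability at least $1/8$. The density is
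$$\alpha=\Pr\big[|T\cap X|=2\big]\cdot\frac2{2m-1},$$
which lies between $1/(8m)$ and $2/5$.

Using the profile $v/\alpha$ in (1) gives $\sigma_{8m}(v)\ge1-\alpha$. On the other hand, $\operatorname{gain}(v)\le\frac23-\alpha\le\frac23(1-\alpha)$. This proves (a).

For (b), take $v'=1-v$. The profile $v'/(1-\alpha)$ is $2$-bounded, so $\sigma_L(v')\ge\alpha$. Since $v'\le1$, we have $\operatorname{gain}(v')\le\alpha$. $\square$

## 6 Conclusions

When a class is divided into many teams of equal size, synergy measured against a quantile norm is asymptotically what a teacher gains by a bounded departure from random assignment. This holds uniformly over all games and all team sizes. Our bounds say nothing for small $m$, and the proof does not give an efficient algorithm. We do not know whether the error $(L\log^3m/m)^{1/4}$ can be reduced to $O(L/m)$.

## References

[1] N. Alon, B. Bollobás, J. H. Kim and V. H. Vu. Economical covers with geometric applications. *Proc. London Math. Soc.* 86, 2003.

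[2] M.-F. Balcan, A. D. Procaccia and Y. Zick. Learning cooperative games. *IJCAI*, 2015.

[3] G. Birkhoff. Tres observaciones sobre el álgebra lineal. *Univ. Nac. Tucumán Rev. Ser. A* 5, 1946.

[4] I. Dinur and K. Golubev. Direct sum testing: the general case. arXiv:1904.12747, 2019.

[5] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.* 23, 2016.

[6] P. Frankl and V. Rödl. Near perfect coverings in graphs and hypergraphs. *European J. Combin.* 6, 1985.

[7] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

[8] B. S. Ho and T. Kania. Halving the original Kalton–Roberts upper bound for nearly additive set functions. arXiv:2606.06807, 2026.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[10] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.

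[11] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures Algorithms* 8, 1996.

[12] N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Trans. Amer. Math. Soc.* 278, 1983.

[13] M. Kaneko and M. H. Wooders. Cores of partitioning games. *Math. Social Sci.* 3, 1982.

[14] P. Keevash, N. Lifshitz, E. Long and D. Minzer. Global hypercontractivity and its applications. arXiv:2103.04604, 2021.

[15] N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *J. Combin. Theory Ser. A* 51, 1989.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[17] T. Rahwan, T. Michalak and M. Wooldridge. A measure of synergy in coalitions. arXiv preprint, 2014.

[18] M. H. Wooders and W. R. Zame. Large games: fair and stable outcomes. *J. Econom. Theory* 42, 1987.
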